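\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{lemma}{LEMMA}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{sym}}}
\newcommand{\Pg}{\mathcal{P}_{\mathrm{reg}}}
\newcommand{\Pn}{\mathcal{P}_{\mathrm{irr}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title[Consistency of Variational Estimation]{When Is Variational Estimation of a Model of Network Formation Consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
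We determine when the mean-field estimator of Mele and Zhu for exponential random graph models (ERGMs) is consistent. With unrestricted payoffs from direct links between finitely many types, and at almost every parameter value, it recovers the triangle coefficient if and only if the network spontaneously breaks the symmetry among nodes of the same type. With fixed type shares, it recovers the two-star coefficient if and only if such nodes have different limiting degrees. When the symmetry is unbroken, the estimate converges to a phase transition of the model or to the boundary of the parameter space. For restricted payoffs and positive or weak externalities, a rank condition is necessary and sufficient for consistency almost everywhere. Under this condition the estimator is asymptotically normal, with a bias of the same order as its standard error. An explicit correction restores consistency when the rank condition fails, and efficiency when it holds.

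\textit{Keywords: Networks, Variational Inference, Consistency, Identification, Phase Transitions}
\end{abstract}
\maketitle

\section{Introduction}

This paper determines when the mean-field estimator of an exponential random graph model (ERGM) is consistent, and where it goes when it is not. In economics, ERGMs describe the long-run outcome of a potential game of link formation (Mele, 2017). The coefficients $\beta$ and $\gamma$ on two-stars and triangles measure the payoffs from popular friends and from common friends. Estimating these externalities is the main reason to prefer an ERGM to a model with independent links.

The likelihood contains an intractable normalizing constant, and the Markov chains used to approximate it can mix exponentially slowly (Bhamidi et al., 2011). Mele and Zhu (2023) replace the constant by its mean-field approximation. They prove that the error in the scaled log-likelihood vanishes as the number of nodes $n$ grows, and deduce that their estimator is close to the maximum likelihood estimator (MLE) if the likelihood keeps enough curvature. They leave open whether the estimator is consistent, pointing to the theorem of Bickel et al.\ (2013) for block models as the kind of result that is missing. They also suggest studying identification through the mean-field limit. The difficulty is that, in the directions that matter, the log-likelihood and the approximation error can have the same order.

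Our main contribution is a solution of the consistency problem for their model with finitely many types of nodes and unrestricted payoffs from direct links. The parameter space splits into three regions, according to how nodes of the same type behave in the large network limit. If they have different degrees, all the estimates are consistent. If they have the same degree but different linking patterns, the estimate of $\gamma$ is consistent and, with fixed type shares, that of $\beta$ is not. If they all behave alike, neither is consistent. The positive statements hold at every parameter value and the negative ones at almost every value. We do not restrict the sign or the size of the externalities, and we do not need to know the phase diagram.

We then compute the limit of the estimator at stable parameter values, allowing any linear specification of the direct payoffs with an intercept. The stable values include almost every value with $\beta,\gamma\ge0$. Under a rank condition, the estimator converges at rate $n$ to a normal law with the efficient variance, but it is biased. Thus the equivalence with the MLE found for block models fails here. Without the rank condition, the estimator attributes ordinary sampling noise in the network to externalities. Typically it moves through the parameters that share the true graph limit until it meets a phase transition. For example, in the unrestricted model it reports $\beta\ge2$ in the limit when the links are in fact independent. The Monte Carlo design of Mele and Zhu violates the rank condition, and the estimator is inconsistent at every stable parameter of that design. The approximation is the cause: one explicit extra term in the objective restores consistency.

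Several earlier results are close to ours. Chatterjee and Diaconis (2013) showed that many ERGMs without covariates have the same graph limit as an Erd\H{o}s--R\'enyi graph, and that others break symmetry. Magnanini (2026) studies the variational problem with types. Mukherjee et al.\ (2026) show that pseudo-likelihood for the edge-triangle model is ill-conditioned for positive $\gamma$ and consistent for very negative $\gamma$, so the idea that symmetry breaking helps estimation appears there. For models without covariates and with positive externalities, central limit theorems are due to Mukherjee and Xu (2023), Fang et al.\ (2025), Winstein (2025) and Liu et al.\ (2026). The last paper finds that the leading Fisher information has rank one. Corrections to mean-field theory in such models appear in Park and Newman (2004) and Ding and Fang (2024). Heinemann and Globerson (2011) showed that learning with Bethe approximations can fail to match moments and end at parameters with several variational optima. Choi (2025) documents numerical problems in the Mele--Zhu algorithm and proposes a regularized version. We know of no earlier characterization of consistency, or of the limit, for the mean-field estimator.

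Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 works out three examples and Section 5 concludes. The proofs for Section 3 are in the Appendix.

\section{Network formation model and variational methods}

\subsection{Exponential random graph models}
Each of $n$ nodes has an observed type $\tau_i\in\{1,\dots,M\}$. The vector $w_n$ of type shares converges to a vector $w$ with positive entries. We treat the types as fixed; i.i.d.\ types are covered by conditioning on them. A symmetric $M\times M$ matrix $\alpha$ is also read as the $n\times n$ matrix with entries $\alpha_{ij}=\alpha_{\tau_i\tau_j}$. The potential of an undirected network $g$ without loops is
\[
Q_n(g;\theta)=\sum_{i,j}\alpha_{ij}g_{ij}+\frac{\beta}{2n}\sum_{i,j,k}g_{ij}g_{jk}+\frac{2\gamma}{3n}\sum_{i,j,k}g_{ij}g_{jk}g_{ki}=:n^2\,\theta\cdot t(g).
\]
Here $\theta=(\alpha,\beta,\gamma)\in\mathcal X\times\mathbb R^2$, where $\mathcal X$ is a linear space of symmetric matrices that contains the constants. The model is \emph{unrestricted} if $\mathcal X$ contains all symmetric $M\times M$ matrices. This is the specification $\alpha_{ij}=\nu(\tau_i,\tau_j)$ with $\nu$ unknown, and it includes the model without covariates. We observe one draw from
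\[
\pi_n(g;\theta)=\exp\{n^2[\theta\cdot t(g)-\psi_n(\theta)]\},
\]
where $\psi_n$ is the scaled log-normalizing constant.

\subsection{Variational approximations}
Let $I(x)=x\log x+(1-x)\log(1-x)$. The mean-field constant and log-likelihood are
\[
\psi_n^{MF}(\theta)=\max_{\mu}\Big\{\theta\cdot t(\mu)-\frac1{2n^2}\sum_{i,j}I(\mu_{ij})\Big\},\qquad
\ell_n^{MF}(\theta)=\theta\cdot t(g)-\psi_n^{MF}(\theta).
\]
As in the variational problem and the algorithm of Mele and Zhu, $\mu$ ranges over all symmetric matrices in $[0,1]^{n\times n}$, diagonal included. The \emph{mean-field estimator} $\hat\theta_n=(\hat\alpha_n,\hat\beta_n,\hat\gamma_n)$ is any maximizer of $\ell_n^{MF}$ over a compact convex set $\Theta$. The true value $\theta_0$ always lies in the interior of $\Theta$, and ``almost every'' refers to Lebesgue measure on $\mathcal X\times\mathbb R^2$.

\subsection{The large network limit}
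Give $\Omega=\{1,\dots,M\}\times[0,1]$ the product of $w$ and Lebesgue measure. A \emph{graphon} is a symmetric measurable function $h:\Omega^2\to[0,1]$. Write $d_h(x)=\int h(x,y)\,dy$ and $(h*k)(x,y)=\int h(x,z)k(z,y)\,dz$. Define
\[
\theta\cdot t(h)=\iint\alpha h+\frac\beta2\int d_h^2+\frac{2\gamma}3\iint h\,(h*h),\qquad
F_\theta(h)=\theta\cdot t(h)-\frac12\iint I(h).
\]
Let $\psi(\theta)=\max_hF_\theta(h)$, and let $\M(\theta)$ be the set of maximizers. We add $w_n$ as an argument when it replaces $w$. A matrix $\mu$ defines a step graphon, and its mean-field objective is exactly $F_\theta(\mu;w_n)$. A \emph{phase transition} is a point where $\psi$ is not analytic.

For $u=(u_\alpha,u_\beta,u_\gamma)\in\mathcal X\times\mathbb R^2$, put
\[
(X_hu)(x,y)=2u_\alpha(x,y)+u_\beta[d_h(x)+d_h(y)]+4u_\gamma(h*h)(x,y).
\]
Every $h\in\M(\theta)$ takes values in $(0,1)$ and solves the Euler--Lagrange equation
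\begin{equation}\label{EL}
\logit h=X_h\theta
\end{equation}
almost everywhere (Chatterjee and Diaconis, 2013, Theorem 6.1; Mele and Zhu, 2023, Online Appendix). The parameters that generate $h$ form the closed convex set
\[
\I(h)=\{\theta:h\in\M(\theta)\}.
\]
A function on $\Omega$ or $\Omega^2$ is \emph{type-constant} if it depends only on the types. We identify such functions with vectors and matrices indexed by types.

\section{Theoretical results}

\subsection{Consistency of the mean-field estimator}
Divide the parameters into three regions:
\begin{align*}
\Ps&=\{\theta:\text{some }h\in\M(\theta)\text{ is type-constant}\},\\
\Pg&=\{\theta\notin\Ps:\text{some }h\in\M(\theta)\text{ has type-constant }d_h\},\\
\Pn&=\{\theta:\text{no }h\in\M(\theta)\text{ has type-constant }d_h\}.
\end{align*}
Outside $\Ps$, identical nodes take on different roles. This happens, for instance, when $M=1$, $\beta=0$ and $\gamma$ is sufficiently negative (Chatterjee and Diaconis, 2013).

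\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every $\theta_0\in\Pn$, the estimator $\hat\theta_n$ is consistent.
\item[(b)] For every $\theta_0\in\Pg$, $\hat\gamma_n$ is consistent. If the model is unrestricted and $w_n=w$, then $\hat\beta_n$ is inconsistent for almost every $\theta_0\in\Pg$.
\item[(c)] If the model is unrestricted, then $\hat\beta_n$ and $\hat\gamma_n$ are both inconsistent for almost every $\theta_0\in\Ps$.
\end{enumerate}
\end{theorem}

The condition $w_n=w$ means that $n$ runs through the sizes compatible with the given shares. It is automatic without covariates.

\subsection{Stable parameters}
We call $\theta$ \emph{stable} if there are a type-constant graphon $h$ and $\kappa>0$ such that
\[
F_\theta(k)\le F_\theta(h)-\kappa\|k-h\|_2^2\qquad\text{for every graphon }k.
\]
Other local maxima are allowed, so stability covers models in which simulation is exponentially slow. For a stable $\theta$, define the $M\times M$ matrices
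\[
v_{ab}=h_{ab}(1-h_{ab}),\qquad A_{ab}=\beta+4\gamma h_{ab},\qquad D_a=\operatorname{diag}(w_1v_{a1},\dots,w_Mv_{aM}).
\]

\begin{proposition}\label{prop:stable}
(a) Stability is an open condition on $(\theta,w)$, with $\kappa$ locally uniform. On the stable set, $h$ is analytic in $(\theta,w)$ and each $D_a^{-1}-A$ is positive definite.

(b) The following parameters are stable: every $\theta$ with $|\beta|+4|\gamma|<2$; almost every $\theta$ with $\beta,\gamma\ge0$; and, in the unrestricted model, almost every $\theta\in\Ps$.
\end{proposition}

In particular, $\psi_n^{MF}=\psi(\cdot\,;w_n)$ near a stable point for large $n$, and the mean-field problem there has only $M(M+1)/2$ unknowns. The estimator is governed by the function
\begin{equation}\label{G}
\begin{split}
G(\theta)={}&\frac12\sum_aw_a\log\frac{1-h_{aa}}{\det(\mathrm{Id}-D_aA)}-2\gamma\sum_{a,b}w_aw_bh_{aa}v_{ab}\\
&+\frac{4\gamma^2}{3}\sum_{a,b,c}w_aw_bw_cv_{ab}v_{bc}v_{ca},
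\end{split}
\end{equation}
in which $h$ is the maximizer at $\theta$. For a stable $\theta_0$ with maximizer $h$, let
\[
B=\nabla G(\theta_0),\qquad\Sigma=\nabla^2\psi(\theta_0),\qquad\Z=\{u:X_hu=0\}.
\]
The \emph{rank condition} is $\Z=\{0\}$. It says that the matrices $d_h(a)+d_h(b)$ and $(h*h)_{ab}$ are linearly independent modulo $\mathcal X$. It requires $\dim\mathcal X+2\le M(M+1)/2$.

\begin{proposition}\label{prop:clt}
Let $\theta_0$ be stable and $\theta_n\to\theta_0$. Then $\ker\Sigma=\Z$, and under $\pi_n(\cdot\,;\theta_n)$,
\[
n\,[t(g)-\nabla\psi(\theta_n;w_n)]\Rightarrow\mathcal N(B,\Sigma).
\]
\end{proposition}

\subsection{The limit of the mean-field estimator}

\begin{theorem}\label{thm:limit}
Let $\theta_0$ be stable, with maximizer $h$.
\begin{enumerate}
\item[(a)] If the rank condition holds, then
\[
n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(\Sigma^{-1}B,\Sigma^{-1}).
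\]
The model is locally asymptotically normal with information $\Sigma$, and the MLE satisfies $n(\hat\theta_n^{ML}-\theta_0)\Rightarrow\mathcal N(0,\Sigma^{-1})$.
\item[(b)] At almost every stable $\theta_0$ where the rank condition fails, $B$ is not orthogonal to $\Z$. This is always so if $\Z$ contains some $u\ne0$ with $u_\gamma=0$, as it does in the unrestricted model.
\item[(c)] If $B\not\perp\Z$ and $w_n-w=O(n^{-1/2})$, then
\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\PP(|\hat\theta_n-\theta_0|\le\epsilon)=0.
\]
\item[(d)] Suppose that $B\not\perp\Z$, and that either the model is unrestricted or $w_n-w=o(n^{-1/2})$. Then the distance from $\hat\theta_n$ to
\[
L=\operatorname{argmax}\{B\cdot\theta:\theta\in\I(h)\cap\Theta\}
\]
tends to zero in probability. Every point of $L$ is a phase transition or a boundary point of $\Theta$.
\end{enumerate}
\end{theorem}

The reason for (d) is that the limit of $\ell_n^{MF}$ is flat on $\I(h)$. Along this set the data give the objective a slope $B/n$, and the mean-field constant has no curvature to balance it. Parts (a)--(c) and Proposition \ref{prop:stable} give the following criterion.

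\begin{corollary}
Let $\mathcal X$ be arbitrary and $w_n-w=O(n^{-1/2})$. For almost every $\theta_0$ with $\beta_0,\gamma_0\ge0$ or $|\beta_0|+4|\gamma_0|<2$, the mean-field estimator is consistent if and only if the rank condition holds.
\end{corollary}

The function $G$ supplies the missing curvature, and evaluating it requires no simulation.

\begin{proposition}\label{prop:fix}
Let $\Theta_0$ be a compact set of stable parameters with $\theta_0$ in its interior. Let $\tilde\theta_n$ maximize $\ell_n^{MF}(\theta)-G(\theta;w_n)/n$ over $\Theta_0$. Then $\tilde\theta_n$ is consistent, with or without the rank condition. Under the rank condition, $n(\tilde\theta_n-\hat\theta_n^{ML})\to0$ in probability.
\end{proposition}

\section{Estimation examples}

\subsection{The edge-star model}
The attraction to phase transitions is visible at finite $n$ in the submodel with $M=1$ and $\gamma$ fixed at zero. Applying Jensen's inequality to each row of $\mu$ gives
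\[
\psi_n^{MF}(\alpha,\beta)=\max_{0\le x\le1}\{\alpha x+\beta x^2/2-I(x)/2\}.
\]
Take any network whose degrees $d_i$ are not all equal, and define $s\in(0,1)$ by $s^2=n^{-1}\sum_i(2d_i/n-1)^2$. Then $\ell_n^{MF}$ is maximized over $\mathbb R^2$ at
\[
\hat\beta=\frac1s\log\frac{1+s}{1-s}>2,\qquad\hat\alpha=-\hat\beta/2.
\]
Indeed, both points $x=(1\pm s)/2$ are optimal at this parameter, and a mixture of them matches the first two moments of $d_i/n$. So $t(g)$ is a subgradient of $\psi_n^{MF}$ there. The estimate lies on the line of phase coexistence, whatever process generated the network.

\subsection{Independent links}
Consider the unrestricted model with $\beta_0=\gamma_0=0$. Differentiating \eqref{G} at fixed $h$ gives $\partial_\gamma G=0$ and $\partial_\beta G=\frac12\sum_{a,b}w_aw_bv_{ab}>0$. By Theorem \ref{thm:limit}(d), $\hat\beta_n$ converges to the largest value of $\beta$ in $\I(h)\cap\Theta$. By \eqref{expand} and \eqref{bounds} below, $\I(h)$ contains a point with $(\beta,\gamma)=(2,0)$. Hence the limit is at least $2$ whenever $\Theta$ contains that point.

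\subsection{The homophily design}
Let $\alpha_{ab}=\tilde\alpha_1+\tilde\alpha_2\one\{a=b\}$ and $w_n-w=O(n^{-1/2})$. The main Monte Carlo design of Mele and Zhu has this form, with two equally likely types.

\begin{corollary}
(a) If all entries of $w$ are equal, $\hat\theta_n$ is inconsistent at every stable $\theta_0$.

(b) If $M=2$, it is inconsistent at almost every stable $\theta_0$, whatever the shares.

(c) If $M\ge3$ and the shares are not all equal, the rank condition holds almost everywhere in the connected component of the stable set that contains $\{\beta=\gamma=0\}$.
\end{corollary}

\begin{proof}
In (a), the unique maximizer is invariant under permutations of the types. So $d_h$ is constant and $(-d_h,1,0)\in\Z$. In (b), there are four parameters and three blocks, so $\Z\ne\{0\}$. Theorem \ref{thm:limit}(b,c) applies in both cases.

For (c), analyticity reduces the claim to one point. Take $\beta=\gamma=0$ and $h_{ab}=p+r\one\{a=b\}$ with $r\ne0$. Modulo $\mathcal X$, the two matrices in the rank condition span the same space as $w_a+w_b$ and $w_a\one\{a=b\}$. The first is not constant off the diagonal. The second vanishes off the diagonal and is not constant on it. So they are independent modulo $\mathcal X$.
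\end{proof}

Mele and Zhu start their optimizer at the true value. By \eqref{J} and \eqref{flat} below, their objective varies only by $O_P(1/n)$ along a two-dimensional set through that value. Early termination is therefore a plausible explanation of the very small dispersion in their main tables, although we have not rerun their code.

\section{Conclusions and future work}

The mean-field estimator learns about externalities from large-scale differences among nodes that the direct payoffs cannot explain. Such differences come from restrictions on those payoffs or from spontaneous symmetry breaking. Without them the estimator is inconsistent, even though the scaled approximation error vanishes. At stable parameters, the correction \eqref{G} repairs it.

Our results concern dense networks with finitely many types. The negative part of Theorem \ref{thm:main}(b) uses exact type shares. For restricted payoffs we prove inconsistency only at stable parameters, and we give no limit distribution when the symmetry is broken. Removing these limitations, and allowing continuous covariates, are natural next steps.

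\appendix
\section*{APPENDIX}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Preliminary lemmas}
Parameters range over a bounded set, and $C$ denotes constants that do not depend on $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The probability $p_{ij}$ of a link, given all the others, satisfies
\begin{equation}\label{cond}
\logit p_{ij}=2\alpha_{ij}+\frac\beta n(d_i+d_j+1-2g_{ij})+\frac{4\gamma}n(g^2)_{ij}.
\end{equation}
It is bounded away from $0$ and $1$. Let $E_{ij}=g_{ij}-p_{ij}$ and $E_{ii}=0$. For a pair $e$, let $\partial_ef=f|_{g_e=1}-f|_{g_e=0}$. Conditioning on the other links gives
\begin{equation}\label{ibp}
\E[E_ef]=\E[p_e(1-p_e)\partial_ef].
\end{equation}
We have $|\partial_ep_{e'}|\le C/n$ if $e$ and $e'$ share exactly one node, written $e\sim e'$, and $\partial_ep_{e'}=0$ otherwise. The first lemma follows the method of Chatterjee (2007).

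\begin{lemma}\label{lem:res}
(a) $\|E\|=O_P(\sqrt n)$.

(b) Suppose that, for each $e$, the function $f_e(g)$ does not depend on $g_e$, $|f_e|\le C$, and $\sum_{e'}|\partial_ef_{e'}|\le C$. Then $S=\sum_eE_ef_e$ has mean zero and $\E S^2\le C\sum_e\E|f_e|$. In particular, $S=o_P(n)$ if $\sum_e|f_e|=o_P(n^2)$.
\end{lemma}

\begin{proof}
(a) For constants $r_e$, let $S=\sum r_eE_e$ and $m(\lambda)=\E e^{\lambda S}$. Then $|\partial_eS|\le s_e:=|r_e|+Cn^{-1}\sum_{e'\sim e}|r_{e'}|$, and hence
\[
p_e(1-p_e)|\partial_ee^{\lambda S}|\le|\lambda|s_e\,\E[e^{\lambda S}\mid g_{-e}].
\]
By \eqref{ibp}, $|m'(\lambda)|\le|\lambda|m(\lambda)\sum|r_e|s_e\le C|\lambda|m(\lambda)\sum r_e^2$. Thus $x'Ex$ is sub-Gaussian, uniformly over unit vectors $x$. Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points.

(b) The assumptions give $|\partial_eS|\le C$. By \eqref{ibp}, $\E S=0$ and $\E S^2=\sum_e\E[p_e(1-p_e)f_e\partial_eS]$.
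\end{proof}

We use the following standard facts (Lov\'asz, 2012; Chatterjee and Varadhan, 2011; with types, Greb\'ik and Pikhurko, 2021). Graphons form a compact space in the cut distance, modulo relabelings that preserve types. Subgraph densities with prescribed node types are continuous on this space, and $\iint I(h)$ is lower semicontinuous. It follows that $\M(\theta)$ is compact, and that $\Ps$ and $\Ps\cup\Pg$ are closed. Step approximations show that $\psi_n^{MF}\to\psi$, and by convexity the convergence is locally uniform.

\begin{lemma}\label{lem:lln}
Let $\theta_n\to\theta\in\Theta$ and $g\sim\pi_n(\cdot\,;\theta_n)$.

(a) There is a symmetric matrix $\mu=\mu(g)\in[0,1]^{n\times n}$ such that $\|g-\mu\|=o_P(n)$ and $F_{\theta_n}(\mu;w_n)=\psi_n^{MF}(\theta_n)-o_P(1)$. Hence the cut distance from $g$ to $\M(\theta)$ is $o_P(1)$.

(b) The distance from $\hat\theta_n$ to $\Theta\cap\bigcup_{h\in\M(\theta)}\I(h)$ is $o_P(1)$. This remains true if $\Theta$ is not convex, or if $\ell_n^{MF}$ is perturbed by a uniform $o(1)$.
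\end{lemma}

\begin{proof}
(a) Fix $\epsilon>0$. By the weak regularity lemma, each $g$ has a partition of its nodes into a bounded number of classes whose matrix $\mu$ of block averages satisfies $\|g-\mu\|\le\epsilon n$. Then $|t(g)-t(\mu)|\le C\epsilon$. There are $e^{O(n)}$ choices of partition and $\mu$. Each is shared by at most $\exp\{-\frac12\sum I(\mu_{ij})\}$ networks, because each such network has probability at least $\exp\{\frac12\sum I(\mu_{ij})\}$ under independent links with means $\mu$. Jensen's inequality gives $\psi_n\ge\psi_n^{MF}-C/n$. So the event $F_{\theta_n}(\mu;w_n)\le\psi_n^{MF}(\theta_n)-C'\epsilon$ has probability at most $e^{O(n)-\epsilon n^2}$, for a suitable $C'$. Let $\epsilon\to0$ slowly. The last claim follows by compactness.

(b) By (a) and compactness, it suffices to consider sequences along which $t(g)\to t(h)$ for some $h\in\M(\theta)$, and $\hat\theta_n\to\theta'$. In the limit, $\theta'\cdot t(h)-\psi(\theta')\ge\theta\cdot t(h)-\psi(\theta)=\frac12\iint I(h)$. Thus $h\in\M(\theta')$.
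\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose $X_hu=0$ and $u\ne0$. If $u_\gamma\ne0$, then $h$ is type-constant. If $u_\gamma=0$, then $u_\beta\ne0$ and $d_h$ is type-constant.
\end{lemma}

\begin{proof}
Let $f\in L^2(\Omega)$ have mean zero within every type. Then
\[
0=\iint f(x)f(y)(X_hu)(x,y)\,dx\,dy=4u_\gamma\Big\|\int h(\cdot,y)f(y)\,dy\Big\|_2^2 .
\]
If $u_\gamma\ne0$, the kernel $h$ annihilates every such $f$. By symmetry it is type-constant. If $u_\gamma=0$, then $u_\beta=0$ would force $u_\alpha=0$. So $u_\beta\neq0$, and integrating $X_hu=0$ over $y$ shows that $d_h$ is type-constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
If $h\in\M(\theta_0)$ and $\theta\in\I(h)$, then $X_h(\theta-\theta_0)=0$ by \eqref{EL}. Lemmas \ref{lem:lln}(b) and \ref{lem:rigid} therefore prove (a) and the first claim in (b).

We next prove the second claim in (b). The plan is to show that consistency of $\hat\beta_n$ would force the observed degrees to be less dispersed than sampling noise allows. For $d\in\mathbb R^M$, let $u(d)$ have components $u_{\alpha,ab}=-(d_a+d_b)/2$, $u_\beta=1$ and $u_\gamma=0$. For every graphon $k$,
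\begin{equation}\label{ud}
u(d)\cdot t(k)=\tfrac12\|d_k-d\|_2^2-\tfrac12\|d\|_2^2 .
\end{equation}
The convex function $\psi$ is differentiable almost everywhere. At such a point $\theta\in\Pg$, all maximizers have $t(h)=\nabla\psi(\theta)$. By \eqref{ud}, they all have the same type-constant degree function $d$. Write $u_\theta=u(d)$.

\smallskip\noindent\emph{Step 1. For almost every $\theta\in\Pg$ there is $s>0$ such that}
\begin{equation}\label{extend}
\psi(\theta+su_\theta)=\psi(\theta)+s\,u_\theta\cdot\nabla\psi(\theta).
\end{equation}
This is an instance of a general property of convex functions (see Caravenna and Daneri, 2010), but it has a short proof. Suppose it fails on a compact set $K\subset\Pg$ of differentiability points with positive measure. For $s>0$, let $\Phi_s(\theta)=\theta-su_\theta$. By \eqref{ud}, $\M(\Phi_s(\theta))=\M(\theta)$. If $\Phi_s(\theta)=\Phi_{s'}(\theta')$ with $s'>s$, then $\theta'=\theta+(s'-s)u_\theta$ has the same maximizers as $\theta$, so $\theta$ satisfies \eqref{extend}. Hence the sets $\Phi_s(K)$ are pairwise disjoint.

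Write $\alpha_{ab}=\alpha^0_{ab}+(f_a+f_b)/2$, with $\alpha^0$ in a fixed complement of the additive matrices. The map $\Phi_s$ fixes $(\alpha^0,\gamma)$, translates $\beta$, and sends $f$ to $f+sd$. Now $d$ is the gradient of $\psi$ with respect to $f$ in $L^2(w)$, so it is monotone in $f$. Thus $f\mapsto f+sd$ does not decrease distances. By Fubini's theorem, $\Phi_s(K)$ has at least the measure of $K$. There cannot be uncountably many disjoint sets of positive measure.

\smallskip\noindent\emph{Step 2. For every fixed graphon $h$, uniformly in $\theta'\in\Theta$,}
\begin{equation}\label{strat}
\psi_n^{MF}(\theta')\ge F_{\theta'}(h)-o(1/n).
\end{equation}
Since $w_n=w$, we can split $\Omega$ into intervals $J_i$ of measure $1/n$, with $J_i$ of type $\tau_i$. Draw $x_i,x_i'$ independently and uniformly from $J_i$. Set $\mu_{ij}=h(x_i,x_j)$ for $i\ne j$, and $\mu_{ii}=h(x_i,x_i')$. The linear and entropy terms of $\E F_{\theta'}(\mu)$ equal those of $F_{\theta'}(h)$. So do the two-star and triangle terms with three distinct indices. A term in which $i$ appears twice and $j$ once has an error of at most $Cn^{-3}\E|h(x_i,x_j)-h(x_i',x_j)|$. These expectations sum to $o(n^2)$, because the cell averages of $h$ converge to $h$ in $L^1$. The remaining terms contribute $O(n^{-2})$. This proves \eqref{strat}.

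\smallskip\noindent\emph{Step 3. Write $\eta=(\alpha,\gamma)$. At each $\theta\in\Pg$, the smallest eigenvalue of $\nabla_\eta^2\psi_n(\theta)$ has a positive lower limit.}

Let $|u|=1$ and $u_\beta=0$. Apply Lemma \ref{lem:res}(b) with $f_e=\partial_eQ_n(g;u)$. Then $\E S^2\le Cn^2$, while \eqref{ibp} gives
\[
\operatorname{Cov}(S,Q_n(g;u))=\sum_e\E[p_e(1-p_e)f_e^2]\ge C^{-1}n^2\,\E\|X_gu\|_2^2-Cn .
\]
The function $(h,u)\mapsto\|X_hu\|_2^2$ is continuous. By Lemma \ref{lem:rigid} and compactness, it is bounded below by a positive constant for $h\in\M(\theta)$ and such $u$. By Lemma \ref{lem:lln}(a), the covariance is at least a positive multiple of $n^2$ for large $n$. The claim follows from the Cauchy--Schwarz inequality and $u'\nabla^2\psi_nu=n^{-2}\operatorname{Var}Q_n(g;u)$.

\smallskip\noindent\emph{Step 4. Matching moments.}
Suppose $\hat\beta_n$ is consistent on a subset of $\Pg$ of positive measure. By the theorems of Fubini and Egorov, there are $\beta_0$, $s>0$ and a compact set $K$ of values of $\eta$, with positive measure, such that the following hold uniformly over the points $\theta=(\eta,\beta_0)$ with $\eta\in K$:
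\begin{itemize}
\item $\theta\in\Pg\cap\Theta$ is a differentiability point, $\theta+su_\theta\in\Theta$, and \eqref{extend} holds;
\item $\psi_n^{MF}(\theta')\ge\psi(\theta)+(\theta'-\theta)\cdot\nabla\psi(\theta)-o(1/n)$ for all $\theta'\in\Theta$, by Step 2;
\item $\det\nabla_\eta^2\psi_n(\theta)\ge1/C$ for large $n$, and $\E_\theta|\hat\beta_n-\beta_0|\to0$.
\end{itemize}
We suppress $\beta_0$ from the arguments. The gradient of a convex function is continuous relative to its domain, so $T=\nabla_\eta\psi(K)$ is compact. Let $T^\epsilon$ be its $\epsilon$-neighborhood. By Lemma \ref{lem:lln}(a), $\nabla_\eta\psi_n=\E t_\eta(g)$ converges to $\nabla_\eta\psi$ at each point of $K$.

The map $\nabla_\eta\psi_n$ is injective on $K$, since $\psi_n$ is convex and its Hessian is positive definite there. By the change of variables formula, the part of $K$ that it maps into $T^\epsilon\setminus T$ has measure at most $C\,\mathrm{Leb}(T^\epsilon\setminus T)$. Letting $n\to\infty$ and then $\epsilon\to0$, we see that the part of $K$ mapped outside $T$ has vanishing measure. Also, $\int_K\tr\nabla_\eta^2\psi_n\le C$, because $\psi_n$ is convex with a bounded gradient. So for large $n$ we can choose $\eta_n,\eta_n'\in K$ with
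\[
\nabla_\eta\psi_n(\eta_n)=\nabla_\eta\psi(\eta_n'),\qquad\tr\nabla_\eta^2\psi_n(\eta_n)\le C.
\]
Draw $g$ at the parameter $(\eta_n,\beta_0)$. Put $\theta_n'=(\eta_n',\beta_0)$ and $\xi=t(g)-\nabla\psi(\theta_n')$. Since $\operatorname{Cov}t(g)=n^{-2}\nabla^2\psi_n$, the $\eta$-components of $\xi$ are $O_P(1/n)$.

Pass to a subsequence along which $\eta_n\to\eta$ and $\eta_n'\to\eta'$. By Lemma \ref{lem:lln}(a), $\nabla_\eta\psi(\eta)=\nabla_\eta\psi(\eta')$. So $\psi$ is affine between these two points, with this gradient, and they share a maximizer. Lemma \ref{lem:rigid} gives $\eta=\eta'$. Since $\hat\beta_n\to\beta_0$, Lemmas \ref{lem:lln}(b) and \ref{lem:rigid} also give $\hat\theta_n-\theta_n'=o_P(1)$.

\smallskip\noindent\emph{Step 5. The contradiction.}
Let $d'$ be the degree function at $\theta_n'$, let $u=u(d')$, and let $r_i=d_i-nd'_{\tau_i}$. By \eqref{ud}, $V:=u\cdot\xi=|r|^2/(2n^3)$. As $u_\beta=1$, we have $|\xi|\le CV+O_P(1/n)$. Now $\ell_n^{MF}(\theta_n'+su)\le\ell_n^{MF}(\hat\theta_n)$. Bound the left side from below using $\psi_n^{MF}\le\psi$ and \eqref{extend}, and bound the right side from above using the second item in Step 4. This gives
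\[
sV\le(\hat\theta_n-\theta_n')\cdot\xi+o(1/n)=o_P(1)V+o_P(1/n).
\]
Hence $V=o_P(1/n)$, that is, $|r|=o_P(n)$. Lemma \ref{lem:res}(b), with $f_{ij}=(r_i+r_j-2g_{ij})/n$, gives $\sum_{i\ne j}E_{ij}(r_i-g_{ij})=o_P(n^2)$. Lemma \ref{lem:res}(a) gives $|\sum E_{ij}r_i|\le\|E\|\sqrt n\,|r|=o_P(n^2)$. Therefore
\[
\sum_{i\ne j}g_{ij}(1-p_{ij})=\sum_{i\ne j}E_{ij}g_{ij}=o_P(n^2).
\]
This is impossible, because the $p_{ij}$ are bounded away from $0$ and $1$ and $\sum g_{ij}=\sum p_{ij}+o_P(n^2)$. This proves (b).

\smallskip\noindent\emph{Proof of (c).}
We use Proposition \ref{prop:stable} and Theorem \ref{thm:limit}, whose proofs do not rely on this theorem. We may assume that $\theta_0$ is stable. By \eqref{EL}, $(h,\beta,\gamma)$ are analytic coordinates on the stable set. This set is connected, since by \eqref{crit} below its section at each $h$ is convex and contains $\beta=\gamma=0$.

Let $\rho=\partial_\gamma G/\partial_\beta G$, with derivatives taken at fixed $h$. The denominator is positive by the proof of Theorem \ref{thm:limit}(b). The set $L$ depends on $\theta_0$ only through $(h,\rho)$. For each $h$, it is a single point for all but countably many $\rho$, because a planar convex set has countably many edges. When $h$ is the constant $p$ and $v=p(1-p)$,
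\[
\rho=4p+\big(\tfrac{16}3\gamma v^2-4p\big)\big[1-v(\beta+4\gamma p)\big].
\]
So the analytic functions $\partial_\beta\rho$ and $\partial_\gamma\rho$ do not vanish identically, and they are nonzero almost everywhere. Near such a point, $(h,\rho,\gamma)$ are coordinates. Given $(h,\rho)$ with $L$ a single point, $\hat\gamma_n$ is consistent for at most one value of $\gamma$. By Fubini's theorem, it is consistent only on a null set. The same argument in the coordinates $(h,\rho,\beta)$ applies to $\hat\beta_n$. \qed

\subsection{Proof of Proposition \ref{prop:stable}}
Let $\kl(x,p)$ be the Kullback--Leibler divergence between Bernoulli laws. If a type-constant $h$ solves \eqref{EL} and $h+\Delta$ is a graphon, then
\begin{equation}\label{expand}
F_\theta(h+\Delta)-F_\theta(h)=\mathcal R(\Delta)-\mathcal K(\Delta),
\end{equation}
where
\[
\mathcal R(\Delta)=\iint\Big(\frac A2+\frac{2\gamma}3\Delta\Big)(\Delta*\Delta),\qquad\mathcal K(\Delta)=\frac12\iint\kl(h+\Delta,h).
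\]
Since $\iint|\Delta|*|\Delta|\le\|\Delta\|_2^2$ and $h+\Delta/3\in[0,1]$, we have
\begin{equation}\label{bounds}
|\mathcal R(\Delta)|\le(|\beta|/2+2|\gamma|)\|\Delta\|_2^2,\qquad\|\Delta\|_2^2\le\mathcal K(\Delta)\le C\|\Delta\|_2^2 .
\end{equation}
So stability is equivalent to
\begin{equation}\label{crit}
(1+\kappa)\mathcal R\le\mathcal K\quad\text{for some }\kappa>0.
\end{equation}
Expanding \eqref{expand} to second order at a stable point gives, for all bounded symmetric $\Delta$,
\begin{equation}\label{hess}
\iint\Delta^2/v-2\iint A\,(\Delta*\Delta)\ge C^{-1}\|\Delta\|_2^2 .
\end{equation}

(a) By \eqref{hess} and the implicit function theorem, \eqref{EL} has a locally unique type-constant solution $\tilde h$ at nearby $(\tilde\theta,\tilde w)$, and this solution is analytic. Fix a small $\epsilon>0$. If $(\tilde\theta,\tilde w)$ is close enough and $\tilde h+\Delta$ is a graphon, then so is $h+(1-\epsilon)\Delta$. The corresponding right sides of \eqref{expand} differ by at most $\delta(\epsilon)\|\Delta\|_2^2$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. For $\mathcal R$ this follows as in \eqref{bounds}, and for $\mathcal K$ from the uniform continuity of $\kl(x,p)/(x-p)^2$ with $p$ bounded away from $0$ and $1$. Hence stability persists, with half the original constant.

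Next let $f$ be a bounded function supported on type $a$, with mean zero and $\|f\|_2=1$. Let $r\neq0$ be type-constant and put $z_b=w_br_b$. For $\Delta(x,y)=f(x)r(y)+r(x)f(y)$, the left side of \eqref{hess} equals $2z'(D_a^{-1}-A)z$. So $D_a^{-1}-A$ is positive definite.

(b) A maximizer among type-constant graphons solves \eqref{EL}. The first claim therefore follows from \eqref{expand} and \eqref{bounds}.

For the second claim, let $\beta,\gamma\ge0$. For a graphon $k$, let $k^s_{ab}$ be the $s$-quantile of its values on the block $(a,b)$. The expectation of a product of nonnegative variables is at most the integral of the product of their quantile functions. Hence $F_\theta(k)\le\int_0^1F_\theta(k^s)\,ds$, and some maximizer is type-constant.

Let $\varphi(\epsilon)$ be the value of $\psi$ after $\epsilon$ is added to every entry of $\alpha$. For almost every $\theta$, the convex function $\varphi$ has a second-order expansion at $0$. Fix such a $\theta$. On type-constant graphons, the mixed partial derivatives of $F_\theta$ are nonnegative. So the entrywise maximum and minimum of two maximizers are maximizers. Both have link density $\varphi'(0)$, and therefore the type-constant maximizer $h$ is unique.

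If the Hessian at $h$ were singular, the Perron--Frobenius theorem would give a nonnegative null vector. Moving a distance $\sqrt\epsilon$ along it would give $\varphi(\epsilon)\ge\varphi(0)+\epsilon\varphi'(0)+\epsilon^{3/2}/C-C\epsilon^2$, since the cubic term along a null vector vanishes at a maximum. This contradicts the second-order expansion. Thus \eqref{crit} holds for type-constant $\Delta$. But $(1+\kappa)\mathcal R-\mathcal K$ is, up to a constant, the objective of an unrestricted model with nonnegative externalities. It has a type-constant maximizer, so \eqref{crit} holds for all $\Delta$.

For the third claim, fix a type-constant $h$ with values in $(0,1)$. Since $\mathcal R$ is linear in $(\beta,\gamma)$, the pairs for which $\mathcal R\le\mathcal K$ form a convex set. Its interior points satisfy \eqref{crit}, and its boundary is null. By Fubini's theorem, the triples $(h,\beta,\gamma)$ that give unstable points of $\Ps$ form a null set. Solving \eqref{EL} for $\alpha$ is a smooth map between spaces of equal dimension, so the image of this set is null. \qed

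\subsection{Proof of Proposition \ref{prop:clt}}
In Steps 1--4, $\theta$ and $w$ stand for $\theta_n$ and $w_n$, and $h$ is the corresponding maximizer. We write $i\in a$ when $\tau_i=a$. Let $W=g-h$, so that $W_{ii}=-h_{ii}$. Let $\Delta$ and $\phi$ have zero diagonals and off-diagonal entries $\Delta_{ij}=p_{ij}-h_{ij}$ and $\phi_{ij}=\logit p_{ij}-\logit h_{ij}$. By \eqref{EL} and \eqref{cond},
\begin{equation}\label{phi}
\phi_{ij}=\frac1n(AW+WA+4\gamma W^2)_{ij}+\frac\beta n(1-2g_{ij}),\qquad i\ne j.
\end{equation}
Lemma \ref{lem:lln}(a) and stability give $\|W\|=o_P(n)$.

\smallskip\noindent\emph{Step 1. $\max_{i,j}|\phi_{ij}|=o_P(1)$.}
Let $q$ be the law of independent links with means $h$. By \eqref{EL}, $\pi_n/q$ is proportional to
\[
\exp\Big\{\frac1{2n}\tr(AW^2)+\frac{2\gamma}{3n}\tr W^3\Big\}.
\]
Fix $i$. Let $r_j=W_{ij}$ for $j\ne i$, let $r_i=0$, and put $W^{(i)}=W-e_ir'-re_i'$, where $e_i$ is a coordinate vector. Since $W^{(i)}e_i=-h_{ii}e_i$, the exponent is $r'Ar/(2n)+O(1+\|W^{(i)}\|)$, plus a term that does not involve $r$.

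Let $\bar r$ be obtained by averaging the $r_j$, $j\ne i$, within types. Then $r'Ar=\bar r'A\bar r$. Applying \eqref{crit} to $e_i\bar r'+\bar re_i'$ gives
\[
(1+\kappa)\frac{r'Ar}{2n}\le\sum_{j\ne i}\kl(h_{ij}+\bar r_j,h_{ij})+C .
\]
The vector $\bar r$ takes at most $n^M$ values, and each has $q$-probability at most the exponential of minus this sum. So $\E_qe^{(1+\kappa)r'Ar/(2n)}\le Cn^M$. Also, $\E_qe^{r'Ar/(2n)}\ge1/C$ by Jensen's inequality. For any event $\mathcal E$, H\"older's inequality now gives
\[
\pi_n(\mathcal E\mid W^{(i)})\le Cn^Me^{C\|W^{(i)}\|}\,q(\mathcal E\mid W^{(i)})^{\kappa/(1+\kappa)} .
\]
Let $\mathcal E_i$ be the event that $|(WA)_{ij}|$ or $|(W^2)_{ij}|$ exceeds $\epsilon n$ for some $j\ne i$. Given $W^{(i)}$, these entries are, up to $O(1)$, linear in $r$ with bounded coefficients. By Hoeffding's inequality, $q(\mathcal E_i\mid W^{(i)})\le4ne^{-\epsilon^2n/C}$. So $\pi_n(\mathcal E_i,\|W^{(i)}\|\le\delta n)$ is exponentially small if $\delta$ is small enough. Since $\max_i\|W^{(i)}\|\le\|W\|+2\sqrt n=o_P(n)$, a union bound proves the claim.

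\smallskip\noindent\emph{Step 2. $\|\Delta\|_F$, $\|\phi\|_F$ and $\|W\|$ are $O_P(\sqrt n)$.}
The matrix $W-\Delta$ is $E$ plus a bounded diagonal matrix, so $\|W-\Delta\|=O_P(\sqrt n)$. Hence $\|A(W-\Delta)\|_F=O_P(n^{3/2})$ and $\|W^2\|_F\le\|W\|\|\Delta\|_F+O_P(n^{3/2})$. By Step 1, $\phi_{ij}=(1+o_P(1))\Delta_{ij}/v_{ij}$ uniformly. Multiplying \eqref{phi} by $\Delta_{ij}$ and summing gives
\[
\sum_{i,j}\frac{\Delta_{ij}^2}{v_{ij}}-\frac2n\tr(A\Delta^2)\le o_P(1)\|\Delta\|_F^2+O_P(\sqrt n)\|\Delta\|_F .
\]
By \eqref{hess}, the left side is at least $\|\Delta\|_F^2/C$. This bounds $\|\Delta\|_F$, and the other two bounds follow.

\smallskip\noindent\emph{Step 3. An equation for the block averages.}
Write $[x_{ij}]_{ab}$ for the average of $x_{ij}$ over $i\in a$ and $j\in b$. Define
\[
y_{ab}=n[W_{ij}]_{ab},\quad\varepsilon_{ab}=n[E_{ij}]_{ab},\quad z_{ic}=\frac1{\sqrt n}\sum_{k\in c}W_{ik},\quad U_{ij}=\one\{i\ne j\}\sum_{k\ne i,j}W_{ik}W_{kj}.
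\]
By Step 2, $\sum_i|z_i|^2=O_P(n)$ and $\|U\|=O_P(n)$. By Lemma \ref{lem:res}(b), $\varepsilon$ is bounded in $L^2$. For distinct $i\in a$ and $j\in b$, formula \eqref{phi} reads
\begin{equation}\label{phi2}
\phi_{ij}=\frac{(Az_i)_b+(Az_j)_a}{\sqrt n}+\frac{4\gamma}nU_{ij}+\frac{\beta(1-2h_{ab})-(A_{aa}+A_{bb})W_{ij}}n,
\end{equation}
and Taylor's theorem gives
\begin{equation}\label{taylor}
W_{ij}=E_{ij}+v_{ab}\phi_{ij}+\tfrac12v_{ab}(1-2h_{ab})\phi_{ij}^2+O(|\phi_{ij}|^3).
\end{equation}
Give symmetric $M\times M$ matrices the inner product $\langle x,y\rangle=\frac12\sum w_aw_bx_{ab}y_{ab}$. The operator $Hy=y/v-A*y-y*A$, with entrywise division, is self-adjoint, and it is positive definite by \eqref{hess}. Steps 1 and 2 give $\sum|\phi_{ij}|^3=o_P(n)$. Averaging \eqref{taylor} over a block, and adding the diagonal of $W$, we obtain
\begin{equation}\label{block}
\begin{split}
(Hy)_{ab}={}&\frac{\varepsilon_{ab}}{v_{ab}}-\frac{\one\{a=b\}}{w_a(1-h_{aa})}+4\gamma[U_{ij}]_{ab}\\
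&+(1-2h_{ab})\Big(\beta+\frac n2[\phi_{ij}^2]_{ab}\Big)+o_P(1).
\end{split}
\end{equation}
The right side is $O_P(1)$. Hence $y=O_P(1)$, and so $\sum_{i\in a}z_i=O_P(\sqrt n)$.

\smallskip\noindent\emph{Step 4. The nonlinear terms.}
Write $\simeq$ for equality up to $o_P(1)$, and let $\Gamma_a=(D_a^{-1}-A)^{-1}$. Since $W_{ij}^2=v_{ij}+(1-2h_{ij})W_{ij}$,
\begin{equation}\label{squares}
\sum_{j\in b}W_{ij}^2=nw_bv_{ab}+O(\sqrt n\,|z_i|),\qquad i\in a.
\end{equation}

(i) Summing \eqref{taylor} over $j\in b$ gives, for $i\in a$,
\[
z_{ib}=n^{-1/2}\sum_{j\in b}E_{ij}+(D_aAz_i)_b+\varrho_{ib},\qquad\sum_i\varrho_{ib}^2=o_P(n).
\]
To check the remainder, note that the terms $(Az_j)_a$ in \eqref{phi2} contribute $O_P(n^{-1/2})$ to each $\varrho_{ib}$, as do the last term of \eqref{phi2} and the diagonal. The terms $U_{ij}$ contribute a vector of Euclidean norm at most $C\|U\|/n$. The nonlinear terms in \eqref{taylor} contribute at most $C\max|\phi|\,(\sum_j\phi_{ij}^2)^{1/2}$.

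Multiply by $z_{ic}$ and average over $i\in a$. The first term on the right becomes $(n^2w_a)^{-1}\sum E_{ij}W_{ik}$, summed over $i\in a$, $j\in b$ and $k\in c$. The part with $k\ne j$ is $o_P(1)$, by Lemma \ref{lem:res}(b) with coefficients $n^{-1}\sum_{k\in c,k\ne j}W_{ik}$. The part with $k=j$ is $(D_a)_{bc}+o_P(1)$, by Step 2 and \eqref{squares}. Solving the resulting linear equation gives
\begin{equation}\label{Gamma}
\frac1{nw_a}\sum_{i\in a}z_iz_i'\simeq\Gamma_a .
\end{equation}
Now $\sum_{i\in a,j\in b}(W^2)_{ij}=n\sum_kz_{ka}z_{kb}$. Removing the terms with repeated indices by \eqref{squares},
\begin{equation}\label{Umean}
[U_{ij}]_{ab}\simeq\frac1{w_aw_b}\sum_cw_c(\Gamma_c-D_c)_{ab}.
\end{equation}

(ii) In the next display all indices are distinct, $i\in a$ and $j\in b$:
\[
\sum_{i,j}U_{ij}^2=\sum_{i,j,k}W_{ik}^2W_{kj}^2+\sum_{i,k}(E_{ik}+\Delta_{ik})f_{ik},\qquad f_{ik}=\sum_{j,l}W_{kj}W_{jl}W_{li}.
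\]
Allowing repeated indices changes each $f_{ik}$ by $O(n)$, so $\|f\|_F\le\sqrt n\|W\|^3+O(n^2)=O_P(n^2)$. Thus $\sum\Delta_{ik}f_{ik}=O_P(n^{5/2})$. Each link lies in $O(n^2)$ paths of length three, so Lemma \ref{lem:res}(b) applies to $f/n^2$ and gives $\sum E_{ik}f_{ik}=o_P(n^3)$. By \eqref{squares}, it follows that $n^{-1}[U_{ij}^2]_{ab}\simeq(v*v)_{ab}$.

The cross terms from \eqref{phi2} are negligible. Indeed, $[(Az_i)_b(Az_j)_a]_{ab}=O_P(1/n)$ by Step 3, and $[(Az_i)_bU_{ij}]_{ab}=O_P(1)$ because $\|U\|=O_P(n)$. Therefore
\begin{equation}\label{phisq}
\begin{split}
n[\phi_{ij}^2]_{ab}&\simeq(A\Gamma_aA)_{bb}+(A\Gamma_bA)_{aa}+16\gamma^2(v*v)_{ab},\\
[\phi_{ij}U_{ij}]_{ab}&\simeq4\gamma(v*v)_{ab}.
\end{split}
\end{equation}

(iii) We have $\tr W^3=\sum(E_{ij}+\Delta_{ij})U_{ij}-3\sum_{i\ne j}h_{ii}W_{ij}^2+O(n)$. Since $\|U\|_F=O_P(n^{3/2})$, Lemma \ref{lem:res}(b) with $f=U/n$ gives $\sum E_{ij}U_{ij}=o_P(n^2)$. Replacing $\Delta_{ij}$ by $v_{ij}\phi_{ij}$ costs $o_P(1)\|\phi\|_F\|U\|_F=o_P(n^2)$. By \eqref{squares} and \eqref{phisq},
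\begin{equation}\label{cubic}
n^{-2}\tr W^3\simeq4\gamma\sum_{a,b}w_aw_bv_{ab}(v*v)_{ab}-3\sum_{a,b}w_aw_bh_{aa}v_{ab}.
\end{equation}

\smallskip\noindent\emph{Step 5. The limit law.}
From now on deterministic quantities are evaluated at $(\theta_0,w)$. Substituting \eqref{Umean} and \eqref{phisq} in \eqref{block} gives $Hy\simeq\varepsilon/v+m$, where
\begin{align*}
m_{ab}={}&-\frac{\one\{a=b\}}{w_a(1-h_{aa})}+\frac{4\gamma}{w_aw_b}\sum_cw_c(\Gamma_c-D_c)_{ab}\\
&+(1-2h_{ab})\Big[\beta+\tfrac12(A\Gamma_aA)_{bb}+\tfrac12(A\Gamma_bA)_{aa}+8\gamma^2(v*v)_{ab}\Big].
\end{align*}
This is the gradient of \eqref{G} with respect to $h$, at fixed $(\beta,\gamma)$, in the inner product of Step 3. To verify this, use $dA=4\gamma\,dh$, $dv=(1-2h)\,dh$ and
\begin{equation}\label{dlogdet}
-d\log\det(\mathrm{Id}-D_aA)=\tr(\Gamma_a\,dA)+\tr[(A+A\Gamma_aA)\,dD_a].
\end{equation}
The second sum in \eqref{G} produces the terms $-D_c$, and it reduces $(A_{aa}+A_{bb})/2$ to $\beta$.

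For a symmetric matrix $x$, adding a link in block $(a,b)$ increases $\langle x,y\rangle$ by $(x_{ab}+o(1))/n$. By \eqref{ibp} and Step 1,
\[
\E\big[(\varepsilon/v)e^{\mathrm i\langle x,y\rangle}\big]=\mathrm i\,x\,\E e^{\mathrm i\langle x,y\rangle}+o(1).
\]
Since $\varepsilon$ is bounded in $L^2$, every weak limit of $y$ is integrable and satisfies $\E[(Hy-m)e^{\mathrm i\langle x,y\rangle}]=\mathrm i\,x\,\E e^{\mathrm i\langle x,y\rangle}$. This differential equation determines the characteristic function, and it gives $y\Rightarrow\mathcal N(H^{-1}m,H^{-1})$.

Finally, let $Y_n=n[t(g)-\nabla\psi(\theta_n;w_n)]$ and $A^u_{ab}=u_\beta+4u_\gamma h_{ab}$. Expanding the cubic polynomial $t$ around the maximizer,
\[
u\cdot Y_n\simeq\langle X_hu,y\rangle+\frac1{2n}\sum_iz_i'A^uz_i+\frac{2u_\gamma}{3n^2}\tr W^3 .
\]
By \eqref{Gamma}, \eqref{cubic} and \eqref{dlogdet}, the last two terms converge to $u_\beta\partial_\beta G+u_\gamma\partial_\gamma G$, with $h$ held fixed. By \eqref{EL}, the derivative of $h$ in the direction $u$ is $H^{-1}X_hu$. So the limiting mean is $u\cdot B$ by the chain rule. The limiting variance is $\langle X_hu,H^{-1}X_hu\rangle=u'\Sigma u$, which vanishes exactly when $u\in\Z$. \qed

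\subsection{Proof of Theorem \ref{thm:limit}}
Let $h_n$ be the maximizer at $(\theta_0,w_n)$, and let $Y_n=n[t(g)-\nabla\psi(\theta_0;w_n)]$. Then $\hat u_n=\hat\theta_n-\theta_0$ maximizes
\begin{equation}\label{J}
J_n(u)=n[\ell_n^{MF}(\theta_0+u)-\ell_n^{MF}(\theta_0)]=u\cdot Y_n-n\Lambda_n(u),
\end{equation}
where $\Lambda_n(u)=\psi_n^{MF}(\theta_0+u)-F_{\theta_0+u}(h_n;w_n)\ge0$. By Proposition \ref{prop:clt}, $Y_n$ is tight and the projection of $Y_n-B$ on $\Z$ is $o_P(1)$.

Suppose $\theta_0+u$ is stable with maximizer $h$, and let $u_n\to u$. Both $h_n$ and the maximizer at $(\theta_0+u_n,w_n)$ tend to $h$. Near $h$, the objective is uniformly strongly concave on type-constant graphons, and its gradient at $h_n$ is $X_{h_n}u_n$, computed with the shares $w_n$. Therefore, for large $n$,
\begin{equation}\label{flat}
\Lambda_n(u_n)\le C|X_{h_n}u_n|^2 .
\end{equation}
For $u_n=u$, the right side is at most $C|u|^2|w_n-w|^2$. By the local uniqueness in the proof of Proposition \ref{prop:stable}(a), all this applies to every small $u\in\Z$, with a common constant.

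(a) By Lemma \ref{lem:lln}(b), $\hat\theta_n$ is consistent. So $\nabla\psi(\hat\theta_n;w_n)=t(g)$ with probability tending to one, and a Taylor expansion gives $n\hat u_n=\Sigma^{-1}Y_n+o_P(1)$.

The exact log-likelihood ratio of $\theta_0+u/n$ to $\theta_0$ is $u\cdot Y_n-\log\E e^{u\cdot Y_n}$. By Proposition \ref{prop:clt}, $Y_n$ is also tight under $\theta_0+u/n$. Hence, for large $R$, the event $|Y_n|>R$ contributes an arbitrarily small fraction of $\E e^{u\cdot Y_n}$, uniformly in $n$. It follows that $\log\E e^{u\cdot Y_n}\to u\cdot B+\frac12u'\Sigma u$. The log-likelihood ratio is therefore $u\cdot(Y_n-B)-\frac12u'\Sigma u+o(1)$, which is local asymptotic normality. By concavity,
\begin{equation}\label{mle}
n(\hat\theta_n^{ML}-\theta_0)=\Sigma^{-1}(Y_n-B)+o_P(1).
\end{equation}

(b) The stable points of $\I(h)$ form a convex set, relatively open in $\theta_0+\Z$. On this set $G$ is strictly convex. Indeed, $-\log\det(D_a^{-1}-A)$ is convex in $(\beta,\gamma)$ and strictly convex in $\beta$, while the last term of \eqref{G} is strictly convex in $\gamma$. So the set contains at most one point where $\nabla G\perp\Z$.

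Outside a null set, the analytic map $\theta\mapsto h$ has locally constant rank. The kernel of its derivative is $\Z$. Where $\Z\ne\{0\}$, its level sets are thus the leaves of a smooth local foliation of positive dimension, and each leaf has at most one exceptional point. Fubini's theorem proves the first claim.

If $u\in\Z$ is nonzero and $u_\gamma=0$, then \eqref{dlogdet} gives $u\cdot B=\frac12u_\beta\sum_aw_a\one'\Gamma_a\one\ne0$. In the unrestricted model we can take $u=u(d_h)$ from \eqref{ud}.

(c) Choose $u\in\Z$ with $u\cdot B>0$. By \eqref{flat}, $J_n(su)\ge s\,u\cdot B-Cs^2-o_P(1)$ for small $s>0$. Fix $s$ so that $\delta=s\,u\cdot B-Cs^2$ is positive. Then $|\hat u_n||Y_n|\ge J_n(\hat u_n)\ge\delta-o_P(1)$. The claim follows because $Y_n$ is tight.

(d) By Lemma \ref{lem:lln}(b), $\hat\theta_n$ approaches $\I(h)\cap\Theta\subset\theta_0+\Z$. Hence $J_n(\hat u_n)\le\hat u_n\cdot B+o_P(1)$.

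Take $\theta^*\in L$, $s\in(0,1)$ and $u=s(\theta^*-\theta_0)$. Since $F_\theta$ is affine in $\theta$, the point $\theta_0+u$ is stable with maximizer $h$. It is also interior to $\Theta$. If $w_n-w=o(n^{-1/2})$, put $u_n=u$. In the unrestricted model, adjust the $\alpha$-component of $u$ to obtain $u_n\to u$ with $X_{h_n}u_n=0$. In either case \eqref{flat} gives $J_n(u_n)=u\cdot B+o_P(1)$. Thus
\[
\hat u_n\cdot B\ge s(\theta^*-\theta_0)\cdot B-o_P(1).
\]
Letting $s\to1$ shows that $\hat\theta_n$ approaches $L$.

Since $\I(h)$ contains a neighborhood of $\theta_0$ in $\theta_0+\Z$ and $B\not\perp\Z$, we have $(\theta^*-\theta_0)\cdot B>0$. Along the line $\theta_s=\theta_0+s(\theta^*-\theta_0)$, the function $\psi(\theta_s)-F_{\theta_s}(h)$ vanishes for $s\in[0,1]$. If $\psi$ were analytic at $\theta^*$, it would also vanish for $s$ slightly larger than $1$. When $\theta^*$ is interior to $\Theta$, this contradicts $\theta^*\in L$. \qed

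\subsection{Proof of Proposition \ref{prop:fix}}
By Proposition \ref{prop:stable}(a), $G(\cdot\,;w_n)$ is defined on $\Theta_0$ for large $n$ and converges uniformly to $G$. By Lemma \ref{lem:lln}(b), $\tilde\theta_n$ approaches $\I(h)\cap\Theta_0$. Comparing the objective at $\tilde\theta_n$ and at $\theta_0$, and using \eqref{J} with $\Lambda_n\ge0$, we get
\[
G(\tilde\theta_n)-G(\theta_0)-(\tilde\theta_n-\theta_0)\cdot B\le o_P(1).
\]
By the strict convexity shown above, the continuous function $G(\theta)-G(\theta_0)-(\theta-\theta_0)\cdot B$ is positive on the compact set $\I(h)\cap\Theta_0$, except at $\theta_0$. So $\tilde\theta_n$ is consistent.

With probability tending to one, the first-order condition $t(g)=\nabla\psi(\tilde\theta_n;w_n)+n^{-1}\nabla G(\tilde\theta_n;w_n)$ then holds. Under the rank condition it gives $n(\tilde\theta_n-\theta_0)=\Sigma^{-1}(Y_n-B)+o_P(1)$, which agrees with \eqref{mle}. \qed

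\end{document}
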